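# Evaluating the Whittle Index Policy for Crawling Ephemeral Content is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avrachenkov and Borkar found a closed-form Whittle index for scheduling a crawler over sources of ephemeral content. We ask whether one can tell, from the parameters of the sources, what the index policy does in the long run. We work in their deterministic model, with unit crawling costs and a fixed number of crawls per epoch. The schedule is always eventually periodic. Nevertheless, for a crawler started on sources that have never been crawled, it is PSPACE-hard to distinguish instances where the policy is exactly optimal from instances where it loses more than 4% of the optimal average reward. This holds even if the parameters are written in unary and an optimal schedule is supplied. Thus the reward of the heuristic is PSPACE-hard to estimate within 2%, although with one crawl per epoch the optimal reward has a known polynomial-time approximation scheme. It is also PSPACE-hard to decide whether a given source is ever crawled. If all sources share a fixed rational decay factor and the initial state is part of the input, this last problem is PSPACE-complete.

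**Key-words:** Whittle index, crawler, ephemeral content, restless bandits, PSPACE

## 1 Introduction

News items and social network posts lose most of their value within days, so a crawler must keep deciding which sources to visit next. Lefortier et al. [10] computed fixed crawling frequencies for this task. Avrachenkov and Borkar [2] modelled it as a restless bandit and obtained an explicit Whittle index, which Niño-Mora [11] later recovered by another method. Each source is described by two numbers, and each decision amounts to sorting the indices.

The four-source example in [2] already shows varied behaviour. With one crawl per epoch, two sources alternate and the other two are abandoned. With two crawls per epoch, a much longer pattern appears. Can such behaviour be predicted from the parameters? An operator would like to know which sources will be abandoned, what the policy will earn, and whether it is optimal for the instance at hand.

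Earlier complexity results in this area concern optimal policies. Optimal control of general restless bandits is PSPACE-hard [13], and pinwheel scheduling is PSPACE-complete [7]. Collecting decaying rewards is NP-hard when the collector moves on a graph [4]. The crawling problem itself is easy to approximate. Its rewards are increasing concave functions of the time since the last visit, so with one crawl per epoch it falls under the polynomial-time approximation scheme of Kleinberg and Immorlica [9].

The analysis of Whittle's heuristic [17] has concentrated on performance guarantees; see the survey [12]. These include asymptotic optimality under a stability hypothesis [16], a factor 2 for a variant of the policy on feedback bandits [8], and exact optimality for two sources with age-dependent costs [15]. We know of no earlier hardness result for evaluating the heuristic in the crawling model or in its concave generalization.

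We show that, unless P = PSPACE, approximating the reward of the heuristic is harder than approximating the optimum. Small delays caused by competition between sources can simulate any polynomial-space computation. Three further sources turn its outcome into a constant change in the average reward. Theorem 1 proves this for the deterministic model with unit costs, started from sources that have never been crawled. Theorem 2 treats sources with a common decay factor and a prescribed initial state.

The idea of studying the complexity of a particular algorithm comes from work on the simplex method [1, 6] and on $k$-means [14]. For priority scheduling, NP-hardness results of this kind are known [5]. Our instruction set is the implication logic used in [3]. Jobs with exact periods are also used to reserve time slots in [7], where the question is whether a feasible schedule exists.

## 2 Model

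There are $N$ sources, and $M\le N$ of them are crawled at each epoch $t=0,1,\dots$. In the deterministic model of [2], an uncrawled source evolves by $X_i(t+1)=\alpha_iX_i(t)+u_i$, where $0<\alpha_i<1$ and $u_i>0$. A crawl earns $X_i(t)$ and gives $X_i(t+1)=u_i$. All crawling costs $C_i$ equal one.

We describe source $i$ by its *decay factor* $\alpha_i$ and its *ceiling* $c_i=u_i/(1-\alpha_i)$. Its *age* is the number of epochs since its last crawl. At age $a$ its content is
$$x_i(a)=c_i(1-\alpha_i^a).$$
We allow the age $\infty$, with $x_i(\infty)=c_i$. In the *cold start* all ages are infinite, as when a new crawler is switched on over long-established sources.

The Whittle index of [2, Theorem 1 and the following Remark], written in terms of the age, is
$$\gamma_i(a)=x_i(a)-a\big(x_i(a+1)-x_i(a)\big)=c_i\,g_{\alpha_i}(a),\qquad g_\alpha(a)=1-\alpha^a\big(1+a(1-\alpha)\big). \tag{1}$$
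By continuity, $\gamma_i(\infty)=c_i$. The *index policy* crawls the $M$ sources with the largest indices, breaking ties in favour of smaller labels. We write $W$ for its long-run average reward and $R^*$ for the optimal average reward.

In computational statements, $\alpha_i$ and $c_i$ are rational. An instance is *unary* if their numerators and denominators are written in unary.

## 3 Properties of the index policy

We begin with some estimates that let us prescribe index values.

**Lemma 1.** Write $g=g_\alpha$.

1. We have $g(0)=0$ and $0<g(a)-g(a-1)=a(1-\alpha)^2\alpha^{a-1}\le 1-\alpha$ for $a\ge1$.
2. If $n\ge2$ and $g(n)\ge3/4$, then $g(n)-g(n-1)$ and $g(n+1)-g(n)$ are both at least $(1-g(n))/(2n)$.
3. Let $n\ge1$, let $J\subset(0,1)$ be an open interval, and let $q>(n+1)/|J|$ be an integer. Then $g_\alpha(n)\in J$ for some $\alpha\in\{1/q,\dots,(q-1)/q\}$.

**Proof:** The identity in the first claim follows from (1). The upper bound holds because $a(1-\alpha)\alpha^{a-1}$ is a binomial probability.

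For the second claim, put $\xi=n(1-\alpha)$. Summing the increments gives $g(n)\le n(n+1)(1-\alpha)^2/2\le3\xi^2/4$, so $\xi\ge1$. Both increments are at least
$$\frac{\xi^2\alpha^n}{n}=\frac{\xi^2}{1+\xi}\cdot\frac{1-g(n)}{n}\ge\frac{1-g(n)}{2n}.$$

Finally, $g_\alpha(n)$ decreases from 1 to 0 as $\alpha$ runs over $[0,1]$. Its derivative $-n(n+1)(1-\alpha)\alpha^{n-1}$ has absolute value at most $n+1$. Hence the values on the grid cannot jump over $J$. $\square$

Ages can grow without bound, so periodicity of the schedule needs an argument.

**Lemma 2.** For any real parameters there is an integer $B$ such that, from any initial ages, the sequence of crawled sets is periodic from epoch $B$ on, with period at most $B$.

**Proof:** We use induction on $N$, the case $N=M$ being trivial. Let $B'$ be a bound valid for all systems obtained by deleting one source.

Fix a source $i$ and an epoch $t_0$. Until $i$ is next crawled, the other sources follow the schedule of the system without $i$. From epoch $t_0+2B'$ on, the sources crawled in that schedule, together with their ages when crawled, repeat with period at most $B'$. These ages are at most $B'$. Source $i$ is crawled as soon as it outranks one of these sources.

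Since $\gamma_i$ is increasing, there is $a_0$ such that the comparison of $i$ with any source of age at most $B'$ has the same outcome for all finite ages $a\ge a_0$ of $i$. Choose $a_0$ valid for every $i$, and put $\Gamma=3B'+a_0$. The test for crawling $i$ is periodic from epoch $t_0+2B'+a_0$ on, also when $i$ has infinite age. So a source that is passed over $\Gamma$ times in a row is never crawled again.

For $t\ge\Gamma$, the sources crawled at $t$ are therefore among those crawled in the previous $\Gamma$ epochs. Their ages are determined by the last $\Gamma$ crawled sets. Thus each crawled set is a fixed function of the preceding $\Gamma$ sets, and $B=\Gamma+\binom NM^{\Gamma}$ works. $\square$

Call an instance of encoding length $\ell$ *regular* if $1/(1-\alpha_i)\le\ell$ for all $i$, and sources with equal ceilings have equal decay factors. The first condition is automatic for unary instances.

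**Lemma 3.** For regular instances with given initial ages, polynomial space suffices to decide whether a given source is ever crawled, and to compute $W$ within $2^{-\ell}$.

**Proof:** Sources with equal ceilings are compared by their ages. Suppose that $c_i<c_j$. Then $c_j-c_i\ge4^{-\ell}$, while every source $k$ satisfies
$$c_k-\gamma_k(a)\le2^\ell(1+a)e^{-a/\ell}.$$
Hence there is a polynomially bounded $b_0$ such that $\gamma_j(b)>c_i$ for all $b\ge b_0$.

For $b<b_0$, the rational number $c_i-\gamma_j(b)$ has polynomially many bits. It is therefore either nonpositive or at least $2^{-\mathrm{poly}(\ell)}$. In both cases the comparison of $\gamma_i(a)$ with $\gamma_j(b)$ has the same outcome for all finite $a\ge a_0$, where $a_0\ge b_0$ is polynomially bounded.

The policy is thus a deterministic automaton. Its state consists of the ages, with finite ages capped at $a_0$, and the weak ordering of the true ages. A state has polynomially many bits, and a transition takes polynomial time. Running the automaton for as many steps as it has states reveals every source that is ever crawled, and reaches the final cycle. One tour of the cycle gives $W$ up to the error caused by capping. This error is below $2^{-\ell}$ if the polynomial $a_0$ is large enough. $\square$

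## 4 A token machine

We reduce from the following problem.

**Circuit iteration.** The input is a Boolean circuit for a map $F:\{0,1\}^\nu\to\{0,1\}^\nu$ that never changes the first bit from 1 to 0. For $r\ge0$, let $f_r$ be the first bit of $F^{r+1}(0,\dots,0)$. The instance is *positive* if $f_r=1$ for some $r$, and hence for all large $r$. Otherwise it is *negative*.

This problem is PSPACE-hard. Take for $F$ the step map of a polynomial-space Turing machine, with the initial configuration coded by zeros and an extra first bit that records acceptance.

A *token machine* runs in slots $s=0,1,\dots$. Each token has a period $n$, a rank in $\{1,2,3\}$, and a slot at which it is first *due*. A token served at slot $s$ is next due at $s+n$. A due token that is not served is *overdue* in the following slot.

In each slot the machine serves an overdue token if there is one, and otherwise the due token of highest rank. A slot with no token to serve is a *hole*. The run is *clean* if no slot has two overdue tokens, or two due tokens of equal rank.

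**Lemma 4.** From a circuit for $F$ one can construct in polynomial time a token machine and polynomially bounded integers $L\ge600$ and $Q$, with $2L/3\le Q<L$, such that:

1. The run is clean, and all periods lie in $[10,L]$.
2. Every token is served in every *pass* $[rL,(r+1)L)$, $r\ge0$.
3. Pass $r$ contains exactly $Q+f_r$ holes.

**Proof:** *Step 1: a program.* We use one-bit cells and a one-bit register $y$. There are four instructions acting on a cell with bit $b$:

- SKIP does nothing.
- CLEAR sets $b\leftarrow0$.
- READ sets $y\leftarrow1-b$.
- WRITE sets $b\leftarrow b\vee y$.

Take a NAND circuit for the bitwise complement of $F$, in which every output is a gate. Give a cell to each input and each gate, and number the cells $0,\dots,m-1$, where $m\ge2$. The program has three parts.

First, process the gates in topological order. CLEAR the gate, and for each of its two arguments READ the argument and WRITE the gate. This evaluates the gate.

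Second, for each $j$, CLEAR input $j$, READ output $j$, and WRITE input $j$. This replaces the input vector $x$ by $F(x)$.

Third, READ the first output, so that $y=F(x)_1$, and then READ the cyclically next cell.

Insert SKIPs, none of them between the last two READs, so that instruction number $v$ addresses cell $v\bmod m$ and the length $V$ of the program is a multiple of $m$. Repeat the program forever, starting from zeros, and call the executed instructions *visits* $v=0,1,\dots$. Each cell is cleared exactly once per repetition. Between the last two READs of repetition $r$ we have $y=f_r$.

*Step 2: the visits.* Put $L=300V+1$. The tokens are:

- one *head*, of period 10 and rank 1;
- one token for each cell, of period $300m$ and rank 2;
- *walls*, of period $L$ and rank 3, placed as described below.

Let $e_v$ be the number of times that cell $v\bmod m$ is cleared before visit $v$, and put $z_v=2+300v+e_v$. During repetition $r$ we have $e_v\in\{r,r+1\}$. Consequently
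$$z_{v+1}-z_v\ge299,\qquad z_{v+V}=z_v+L,\qquad z_{v+m}=z_v+300m+\mathbf 1\{v\text{ is a CLEAR}\}. \tag{2}$$

We maintain the invariant that the cell addressed at visit $v$ is due at $z+b$, where $z=z_v$ and $b$ is its bit. The head and the walls are arranged as in Table 1. The last two columns follow from the service rule.

| Instruction | Head due | Wall | Head served | Cell served |
|---|---|---|---|---|
| SKIP | $z+2+y$ | none | $z+2+y$ | $z+b$ |
| CLEAR | $z+2+y$ | $z$ | $z+2+y$ | $z+1$ |
| READ | $z$ | none | $z+1-b$ | $z+b$ |
| WRITE | $z-2+y$ | $z-1$ | $z-2+2y$ | $z+(b\vee y)$ |

*Table 1: A visit. Here $b$ and $y$ are the values before the instruction.*

For example, consider a WRITE with $y=1$. The head loses slot $z-1$ to the wall. It is then overdue, takes slot $z$, and delays the cell if $b=0$.

By (2), the cell is next due at $z_{v+m}+b'$, where $b'$ is its new bit, so the invariant is preserved. All services of the visit lie in the *window* $[z_v-2,z_v+3]$. Initially, cell $j$ is due at $z_j$, and the head is due as visit 0 requires with $y=0$.

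*Step 3: moving the head.* Say that the head is in *position* $(p,d)$ if its last service was at $p+dy$, where $y$ is the current register value. After visit $v$ it is in a position with $|p-z_v|\le2$ and $d\in\{1,2\}$. The next visit requires a position $(p',d')$ with $|p'+10-z_{v+1}|\le2$ and $d'\in\{0,1\}$. These four numbers do not depend on the stored bits, and $p'-p\ge285$.

Each move in Table 2 uses exactly one service of the head, whatever the value of $y$.

| Move | Applies when | Walls | New position |
|---|---|---|---|
| idle | $d\in\{0,1,2\}$ | none | $(p+10,\,d)$ |
| widen | $d=1$ | $\{p+11\}$ | $(p+10,\,2)$ |
| shift | $d\in\{0,2\}$ | $\{p+10,\ p+10+d\}$ | $(p+11,\,d)$ |
| narrow | $d\in\{1,2\}$ | $\{p+10\}$ | $(p+11,\,d-1)$ |

*Table 2: Moves of the head from position $(p,d)$.*

Widen if $d=1$, then shift $k$ times, then narrow $2-d'$ times. Choose $k\in\{0,\dots,9\}$ so that the first coordinate becomes congruent to $p'$ modulo 10. It has advanced by at most 131, so idle moves complete the journey to $(p',d')$.

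We make one exception, between the last two READs of the program. There $d=1$, $d'=0$ and $y=f_r$. Place walls at $p+11j$ for $j=1,\dots,9$.

- If $y=0$, the head meets none of these walls. It is served ten times, at $p+10,p+20,\dots,p+100$.
- If $y=1$, it meets all of them. It is served nine times, at $p+12,p+23,\dots,p+100$.

In both cases it reaches position $(p+100,0)$. At most nine shifts, followed by idle moves, lead to $(p',0)$.

All walls and services of this step lie in $[z_v+8,\,z_{v+1}-7]$, strictly between the two windows.

*Step 4: counting.* The wall slots do not depend on the stored bits, and by (2) they repeat with period $L$. Create one wall token for each wall slot in $[0,L)$, first due at that slot. In all the cases above, a wall never shares a slot with another wall or with an overdue token. Hence walls are always served when due. The only other competitions are those between the head and a cell in Table 1, and the run is clean.

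Pass $r$ starts with the window of visit $rV$ and executes repetition $r$. Every token is served in it. The number of services is independent of the stored bits, except that there is one fewer when $f_r=1$. So the pass has $Q+f_r$ holes, for a number $Q$ that can be read off the construction.

A pass contains $V$ cell services, at most $30V+1$ head services and at most $22V$ wall services. Thus $L>Q\ge L-53V-2\ge2L/3$. $\square$

The extra hole can be detected over a longer interval. Put
$$P=2Q(Q+1),\qquad A=(2Q+1)L,$$
so that $P\le A\le2P$.

**Lemma 5.** Let $s$ be a slot.

1. If $f_r=0$ for all passes meeting $[s-A,s]$, this interval contains at most $P$ holes.
2. If $s\ge A$ and $f_r=1$ for all passes meeting $[s-A,s]$, the open interval $(s-A,s)$ contains at least $P$ holes.

**Proof:** The closed interval meets at most $2Q+2$ passes. If $s\ge A$, the open interval contains $2Q$ whole passes. Both $(2Q+2)Q$ and $2Q(Q+1)$ equal $P$. $\square$

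## 5 Construction of the sources

Let $M=1$. Slot $s$ of the machine will be epoch $4s+3$ of the crawler. Put
$$\eta=10^{-3},\qquad\sigma=\frac{\eta}{80L},\qquad D=\frac{24L}{\sigma}+16L(A+2L).$$
We use three groups of sources.

**Loading sources.** For each $s\in\{0,\dots,L-1\}$ there is a *loading source* $s$, with ceiling
$$1+2\eta-\eta s/L\ \in\ (1+\eta,\,1+2\eta].$$
If slot $s$ is the last service in pass 0 of some token, this source represents that token. Otherwise it is a *spacer*. There are fewer than $L$ spacers.

For a token of period $n$ and rank $\rho$, use Lemma 1(3) to choose the decay factor so that
$$1+\rho\sigma<\gamma(4n)<1+(\rho+1)\sigma. \tag{3}$$
Then $c-\gamma(4n)\ge\eta/2$. By Lemma 1(2), the increments of $\gamma$ on both sides of $4n$ are at least $\eta/(16L)=5\sigma$. Therefore
$$\gamma(a)<1-\sigma\quad(a<4n),\qquad\gamma(a)>1+4\sigma\quad(a>4n). \tag{4}$$

A spacer has decay factor $1-1/D$. By Lemma 1(1), at finite ages its index satisfies
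$$\gamma(a)-\gamma(a-1)\le2/D,\qquad\gamma(a)\le2a/D. \tag{5}$$

**The pool.** There are $P$ identical sources with ceiling 1, whose role is to fill the holes and count them. Choose their decay factor $\alpha_0$ so that their index satisfies $1-\sigma<\gamma_0(P)<1-\sigma/2$. From the cold start, an oldest pool source always has age at least $P$. Hence
$$\text{the largest index in the pool always lies in }(1-\sigma,\,1]. \tag{6}$$
Choose rational numbers $\theta$ and $\theta'$ with
$$\gamma_0(4A-1)<\theta<\gamma_0(4A)<\theta'<\gamma_0(4A+1). \tag{7}$$
Both lie in $(1-\sigma,1)$.

**Principal sources.** These are the three sources in Table 3, referred to below as sources 1, 2 and 3. The index bounds use $g_{0.7}(3)=0.3483$ and $g_{0.7}(4)=0.47178$. We have $c_1>c_2>c_3$, and all other ceilings are at most $1.002$.

| $i$ | $\alpha_i$ | $c_i$ | Indices |
|---|---|---|---|
| 1 | $7/10$ | $\theta/0.3483$ | $\gamma_1(3)=\theta,\quad\gamma_1(4)>1.354$ |
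| 2 | $7/10$ | $2.85$ | $\gamma_2(3)<0.993,\quad\gamma_2(4)>1.344$ |
| 3 | $1/7$ | $1.34$ | $\gamma_3(1)<0.985,\quad\gamma_3(2)>1.26$ |

*Table 3: The principal sources.*

**Lemma 6.** The instance can be constructed in unary in polynomial time, and it is regular.

**Proof:** Each use of Lemma 1(3) has polynomially bounded $n$ and an interval of length at least $\sigma/2$. It is a search over a polynomial grid, in exact arithmetic.

It remains to treat $\theta$ and $\theta'$. Since $\sigma/2<1-\gamma_0(P)\le(P+1)\alpha_0^P$ and $A\le2P$,
$$1-\gamma_0(4A)\ge\alpha_0^{8P}\ge\Big(\frac{\sigma}{2P+2}\Big)^8.$$
By Lemma 1(2), both intervals in (7) have inverse polynomial length. So $\theta$ and $\theta'$ can be found with polynomially bounded denominators. Only the pool sources share a ceiling, which gives regularity. $\square$

## 6 Derivation of the hardness result

Run the index policy on this instance from the cold start. Let $t^*\le\infty$ be the first epoch congruent to 3 modulo 4 at which source 1 is crawled.

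**Lemma 7.** The following statements hold before $t^*$.

1. Epochs congruent to 0, 1 and 2 modulo 4 go to sources 1, 2 and 3, respectively.
2. Every spacer of finite age has index at most $1+\sigma$.
3. Each slot $s<L$ goes to loading source $s$.
4. A slot $s\ge L$ in which the machine serves a token goes to that token's source. A hole $s\ge L$ goes to a spacer or to an oldest pool source.

If $t^*$ is finite, it corresponds to a hole $s\ge L$.

**Proof:** We use induction on the epoch $t\le t^*$, assuming all four claims at earlier epochs.

*Claim 1.* The first three epochs go to sources 1, 2 and 3, by the order of their ceilings and Table 3. At a later epoch congruent to 0 or 1, source 1 or source 2, respectively, has age 4. Its index exceeds $c_3$, while the other of the two has index below 1. At an epoch congruent to 2, both have indices below 1, and source 3 has index above $1.26$. This proves the claim.

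In a machine slot, the three principal sources have ages 3, 2 and 1. Source 1 then has index $\theta$, and the other two have indices below $1-\sigma$.

*Claim 2.* Suppose that a spacer of finite age has index above $1+\sigma$ at epoch $t$. By (5), its age exceeds $D/2>16L$, and its index exceeded 1 throughout the preceding $12L$ epochs. These epochs come after pass 0. They contain two whole passes, and so more than $L$ holes.

In each of these holes, every source other than a spacer had index at most 1, by (4) and the induction hypothesis. So each hole went to a spacer with index above 1. Some spacer was therefore crawled twice within $12L$ epochs. By (5), its index at the second crawl was at most $24L/D\le\sigma$, a contradiction.

*Claim 3.* Loading source $s$ has the largest ceiling among the sources not yet crawled, and this ceiling exceeds $1+\eta$. Consider a token whose source has already been crawled. That crawl coincided with its last service in pass 0. The token is thus not overdue at $s$, since an overdue token is served at once. By (3), its source has index below $1+4\sigma<1+\eta$. Every other source already crawled has index at most $1+\sigma$.

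*Claim 4.* The last crawl of each token source coincides with the last service of its token. By (3) and (4), an overdue source outranks every due source, and due sources are ordered by rank. All of these have indices above $1+\sigma$, so they outrank the spacers, the pool and the principal sources. The remaining token sources have indices below $1-\sigma$.

By (6), a hole can thus go only to a spacer, an oldest pool source, or source 1. The last possibility means that $t=t^*$. $\square$

**Lemma 8.** If the circuit instance is positive, then $t^*<\infty$. If it is negative, then $t^*=\infty$, every source is crawled infinitely often, and every crawled source has index above $\theta'$.

**Proof:** Suppose that $t^*=\infty$. By (6), a crawled source has index above $1/2$. By (5), successive crawls of a spacer are then more than $D/4$ epochs apart.

Take $L$ consecutive blocks of $A+2L$ slots each, after pass 0. They span at most $D/4$ epochs, and there are fewer than $L$ spacers. So one of the blocks has no spacer crawl. Hence there are arbitrarily late blocks of $A+2L$ slots in which every hole goes to the pool. Also, the pool is served oldest first, so any $P$ consecutive pool crawls visit all its members.

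If the instance is positive, take such a block late enough that $f_r=1$ throughout. Its last $2L$ slots contain a whole pass, and hence a hole $s$. By Lemma 5(2), every pool source was crawled in $(s-A,s)$. At slot $s$, all pool sources therefore have age at most $4A-4$ and, by (7), index below $\theta$. Source 1 outranks them, which contradicts the choice of the block. Thus $t^*<\infty$.

If the instance is negative, consider a hole $s\ge L$ at or before $t^*$. By Lemma 5(1), there are at most $P-1$ holes in $[s-A,s-1]$. Pool sources are crawled only in holes, so one of them has age at least $4A+4$. Its index exceeds $\theta'>\theta$. Hence the hole does not go to source 1, and $t^*=\infty$. At all other epochs the crawled index exceeds 1.

In this case the principal sources and the token sources are crawled in every pass. The spacers are crawled infinitely often by Lemma 7(2), since their ceilings exceed $1+\sigma$. The blocks found above show that the pool sources are too. $\square$

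Put
$$G=x_1(4)+x_2(4)+2x_3(2).$$

**Lemma 9.** The periodic schedule $1,3,2,3$ is optimal, and $R^*=G/4$. If $t^*<\infty$, the index policy follows this schedule from $t^*$ on. If $t^*=\infty$, then $W<0.96\,R^*$.

**Proof:** The stated schedule earns $G/4$. For the upper bound we use the Lagrange multiplier $\lambda=1.1$. By (1),
$$\frac{x_i(a+1)-\lambda}{a+1}-\frac{x_i(a)-\lambda}{a}=\frac{\lambda-\gamma_i(a)}{a(a+1)}.$$
By Table 3, the ratio $(x_i(a)-\lambda)/a$ is maximized at $a=4,4,2$ for $i=1,2,3$, and these maxima are positive. For all other sources the ratio is negative.

Over $T$ epochs, the ages at which a source is crawled, leaving out its first crawl, sum to at most $T$. Consequently
$$R^*\le\lambda+\frac{x_1(4)-\lambda}{4}+\frac{x_2(4)-\lambda}{4}+\frac{x_3(2)-\lambda}{2}=\frac G4.$$

Suppose that $t^*<\infty$. At the next epoch the principal sources have ages $(1,3,2)$. By Table 3, their ages then evolve as
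$$(1,3,2)\xrightarrow{\,3\,}(2,4,1)\xrightarrow{\,2\,}(3,1,2)\xrightarrow{\,3\,}(4,2,1)\xrightarrow{\,1\,}(1,3,2),$$
where each arrow shows the crawled source. At each step that source has index above $1.26$, and all other indices are at most $1.002$.

Suppose that $t^*=\infty$. By Lemma 7, every group of four epochs after the first earns at most $x_1(4)+x_2(4)+1.34+1.002$. Since $2x_3(2)>2.625$, this is less than $G-0.283$. Moreover, $G<2.182+2.166+2.626<7$. The relative loss exceeds $0.283/7>0.04$. $\square$

We can now state the main result.

**Theorem 1.** Fix $M\ge1$. For regular unary instances with the cold start, it is PSPACE-hard to distinguish between the following two cases, even when $R^*$ and an optimal schedule of period four are supplied.

- **(a)** $W=R^*$, and the index policy eventually crawls only $3M$ sources.
- **(b)** $W<0.96\,R^*$, and the index policy crawls every source infinitely often.

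In particular, it is PSPACE-hard to compute $W$ with relative error at most 2%. For the same class of instances, deciding whether a given source is ever crawled is PSPACE-complete.

**Remark:** The upper bound in Lemma 9 uses only the average number of crawls. So the theorem also holds if $R^*$ is defined under the time-averaged constraint of [2].

**Proof:** Let $M=1$. By Lemmas 6, 8 and 9, positive circuit instances give case (a) and negative ones give case (b). An estimate of $W$ within 2% separates the two, because $1.02\cdot0.96<0.98$.

For the last assertion, add a source with ceiling $\theta'$ and decay factor $1/2$. Until its first crawl, it has index $\theta'$ and does not affect the other sources. In the negative case it is never crawled, by Lemma 8. In the positive case it is crawled at or before $t^*$, since otherwise source 1 would be preferred to it at $t^*$ with index $\theta<\theta'$. Membership in PSPACE follows from Lemma 3.

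For general $M$, replace each source by $M$ copies with consecutive labels. By induction on time, the copies of a source always have equal ages and are crawled together. Hence $W$ is multiplied by $M$. So are the reward of the periodic schedule and the upper bound in Lemma 9. $\square$

The construction also gives lower bounds that need no complexity assumption.

**Corollary 1.** Let $M=1$, with the cold start. For every $k\ge1$ there is a unary instance of size polynomial in $k$ whose schedule has least eventual period at least $2^k$. There is also such an instance on which the index policy is optimal but does not reach its periodic regime before epoch $2^k$.

**Proof:** Let $F$ increment a $k$-bit counter modulo $2^k$ and leave an extra first bit at zero. By Table 1, the crawls in each pass after pass 0 reveal the value of the counter. If $p$ is an eventual period of the schedule, so is $4Lp$, which spans $p$ passes. Hence $2^k$ divides $p$.

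For the second instance, let $F$ set the first bit when the counter overflows. The argument for the negative case in Lemma 8 applies as long as all passes so far have $f_r=0$. Thus $4L(2^k-1)\le t^*<\infty$. Every slot before $t^*$ goes to a source that is absent from the final cycle. $\square$

## 7 The case of a common decay factor

Prediction remains hard when the sources differ only in their traffic volumes, provided that the initial ages can be prescribed.

**Theorem 2.** Fix a rational $\alpha\in(0,1)$ and $M\ge1$. Consider instances in which every source has decay factor $\alpha$, the ceilings are written in binary, and the initial ages, finite or infinite, are part of the input. Deciding whether a given source is ever crawled is PSPACE-complete.

**Proof:** Membership follows from Lemma 3. By taking copies as before, it suffices to prove hardness for $M=1$. Write $g=g_\alpha$, take the machine of Lemma 4, and now put
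$$\sigma=(1-\alpha)^2\alpha^L/5.$$
By Lemma 1(1), $g(a)-g(a-1)\ge5\sigma$ for $1\le a\le L+1$.

We have $L^2/2\le P\le2L^2$ and $1-g(P)\le(P+1)\alpha^P$. So $g(P)>1-\sigma$ once $L$ exceeds a constant depending on $\alpha$. We ensure this by appending rounds of SKIPs to the program.

Identify epoch $t$ with slot $L+t$. Represent a token of period $n$ and rank $\rho$ by a source with ceiling $(1+\rho\sigma)/g(n)$. Its initial age is $L$ minus the slot of its last service in pass 0. Its index is below $1-\sigma$ before age $n$, equals $1+\rho\sigma$ at age $n$, and exceeds $1+4\sigma$ afterwards.

Add $P$ pool sources with ceiling 1 and a distinguished source with ceiling $g(A)$, all of infinite initial age. All these numbers have polynomially many bits, and (6) holds. Until the distinguished source is crawled, the token sources therefore follow the machine, and every hole goes to an oldest pool source.

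In the negative case, Lemma 5(1) provides at each hole a pool source of age greater than $A$. So the distinguished source is never crawled.

In the positive case, suppose that it is never crawled. By Lemma 5(2), at a sufficiently late hole all pool sources have age less than $A$. The distinguished source then has the largest index, a contradiction. $\square$

## 8 Numerical example

The two regimes of Lemma 9 can be seen with four sources. Take $M=1$, the cold start, and the data of Table 4.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\alpha_i$ | 0.7 | 0.7 | 1/7 | 0.1 |
| $c_i$ | 2.87 | 2.85 | 1.34 | $c_4$ |

*Table 4: Data for the example.*

Here $\gamma_1(3)=0.999621$ and $\gamma_4(4)=0.99954\,c_4$.

If $c_4=1$, source 1 takes epoch 7 from source 4. The policy then repeats $1,3,2,3$ and earns the optimal reward, about $1.7430$.

If $c_4=1.001$, the policy repeats $1,2,3,4$ forever and earns about $1.6717$. Thus raising the traffic of one source by 0.1% lowers the reward by more than 4%. In Theorem 1, the machine and the pool take the place of source 4, and the outcome of the computation decides this comparison.

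## 9 Conclusions and future works

In the deterministic crawling model, the Whittle index policy always settles into a periodic schedule. From the cold start, that schedule is PSPACE-hard to predict, even to the extent of estimating its reward within 2%. A simulation of polynomial length can also give the wrong verdict on whether the policy is optimal.

We have not optimized the constant 4%, and the best approximation factor for $W$ achievable in polynomial time is open. Our reductions use the initial state, and we do not know whether there are hard instances whose outcome is the same from every initial state. We also make no claim about the model with observed Poisson arrivals, where random fluctuations would disturb the simulation.
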